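# ASYMPTOTIC ERROR PROBABILITIES FOR SELECTING THE BEST OF SEVERAL NORMAL MEANS UNDER EFFICIENT ADAPTIVE SAMPLING

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Let $\Pi_1,\dots,\Pi_k$, $k\ge3$, be normal populations with unit variance and unknown means $\mu_1,\dots,\mu_k$, whose ordered values are $\mu_{[1]}\le\dots\le\mu_{[k]}$. A selection procedure meets the requirement of Bechhofer [1] if

(PCS1) $\quad P(\text{Incorrect selection})\le1-P^*$ for all means with $\mu_{[k]}-\mu_{[k-1]}\ge\delta$.

Elimination procedures compare the populations in pairs. With current sample sizes $n_i$ and sample means $\bar X_i$, they plot

$$Z_{ij}=t_{ij}(\bar X_i-\bar X_j)\quad\text{against}\quad t_{ij}=\frac{n_in_j}{n_i+n_j}. \tag{1.1}$$

The continuation region is one that a Brownian motion with drift $-\delta$ leaves upwards with probability at most $\varepsilon$. The usual calibration is $\varepsilon=(1-P^*)/(k-1)$.

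Robbins and Siegmund [13] justified this calibration for translation invariant sampling from two populations. Jennison, Johnstone and Turnbull [7] (hereafter JJT) noted that the justification is lost when there are more. They found the asymptotically smallest average sample number (ASN), and attained it by replacing (1.1) with statistics computed stage by stage. They also proposed "heuristic" procedures, which keep both (1.1) and the Brownian calibration. On the evidence of simulations they suggested that, with their $\sqrt{k_\nu-1}$ sampling rule, these satisfy PCS1.

Fully adaptive procedures with asymptotically optimal ASN have since been given by Chan and Lai [2] and Garivier and Kaufmann [5]. Kaufmann and Koolen [9] give thresholds valid under every sampling rule, but these exceed the Brownian thresholds by an amount that is unbounded as $\varepsilon\to0$. Cho and Kallus [3], like JJT, change the statistic. Zhu and Hu [17] prove a Brownian limit for smooth two-treatment designs, which does not determine very small error probabilities. Robertson and Wason [14] show by simulation that a rule devised for the purpose can double the error of a $z$-test.

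We ask whether sampling *efficiently* must itself change the error probability, and by how much. We answer this as $\varepsilon\to0$, for regions defined by mixtures of likelihood ratios. Efficient sampling multiplies the Brownian error probability by an average of an explicit Jacobian $J$. For every $k$,

$$1<J\le J^*,\qquad\text{where } 2.85<J^*<2.92 .$$

Our lower bounds carry a further factor for the excess over the boundary. It tends to 1 when $\delta$ and the mixing distribution are scaled down, that is, as observation becomes continuous.

Section 2 gives an exact representation of the error probability. In Section 3 we show that no efficient sampling rule can avoid the factor $J$ on average over neighboring configurations. As a consequence, for $k=3$ and $\delta\le0.1$ there are regions with which every efficient rule violates PCS1 for $P^*$ near 1.

Section 4 treats mixtures over a bounded interval. We show that a fully sequential rule, efficient on a prescribed compact set of gaps, has exactly the factor $J$ apart from the excess. It satisfies PCS1 for $P^*$ near 1 once $\varepsilon$ is divided by 3. Finally we show that the suggestion of JJT is false for Paulson's region. With $k=4$ and otherwise the parameters of their simulations, the error probability exceeds $2.5(1-P^*)$ for all $P^*$ near 1.

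## II. A REPRESENTATION OF THE ERROR PROBABILITY

### 2.1 *The Class of Procedures*

The $n$th observation on $\Pi_i$ is $\mu_i+\xi_{in}$, where the $\xi_{in}$ are independent $N(0,1)$. We use the same $\xi_{in}$ for all means and all $\varepsilon$. Write $\bar\xi_i(n)$ for the average of the first $n$ of them, $\bar\xi_i=\bar\xi_i(n_i)$, and $L=-\log\varepsilon$. Ties between sample means have probability zero and are ignored.

*Sampling Rule.* One observation is taken on each population. Later observations are taken singly on surviving populations, by a rule that may depend on $\varepsilon$ and on all the past data. Time is counted in observations, and $H$ is their total number.

*Continuation Region.* Let $F$ be a probability distribution on $(\delta,\infty)$ and put

$$\Lambda(Y,t)=\int\exp(\theta Y-\theta^2t/2)\,dF(\theta).$$

Define the increasing function $\beta$ by $\Lambda(\beta(t),t)=1/\varepsilon$, and let $g(t)=(\beta(t)-\delta t)^+$. The region is $|Z|\le g(t)$. Such mixtures were developed by Robbins [12] and used for selection by Kao and Lai [8].

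If $F$ has support $[\delta,\infty)$, the regions have the asymptotic shape of Schwarz [15]. If $F$ is concentrated at $\theta=2(\delta-\lambda)$, where $0<\lambda<\delta/2$, we obtain the region of Paulson [11], $g(t)=(L/\theta-\lambda t)^+$.

A Brownian motion with drift $-\delta$ exits upwards with probability

$$\varepsilon\int P(\text{upward exit with drift }\theta-\delta)\,dF(\theta).$$

This is at most $\varepsilon$ and is asymptotic to $\varepsilon$. Exact calibration of the region, as in Fabian [4], therefore changes none of the limits below.

*Elimination Rule.* After each observation, $\Pi_j$ is eliminated if $Z_{ij}>g(t_{ij})$ for some surviving $\Pi_i$. If several $\Pi_i$ qualify, the one with the largest sample mean is said to eliminate $\Pi_j$. The last survivor is selected.

Put $D_{ij}=\bar X_i-\bar X_j+\delta$, $Y_{ij}=t_{ij}D_{ij}$ and $\Lambda_{ij}=\Lambda(Y_{ij},t_{ij})$. Then $Z_{ij}>g(t_{ij})$ if and only if $Z_{ij}>0$ and $\Lambda_{ij}>1/\varepsilon$. Maximizing the integrand of $\Lambda$ shows that

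$$t_{ij}D_{ij}^2>2L\quad\text{when }\Pi_i\text{ eliminates }\Pi_j. \tag{2.1}$$

We write $v_{ij}=\mu_i-\mu_j+\delta$ for the quantity that $D_{ij}$ estimates.

### 2.2 *Integrating over the Location of a Pair*

Fix $\mu_2,\dots,\mu_{k-1}$, and let $P_{\theta,y}$ denote probability when

$$\mu_1=y,\qquad \mu_k=y+\delta-\theta .$$

Thus $v_{1k}=\theta$, and under $P_{-h,x}$ the mean of $\Pi_k$ exceeds that of $\Pi_1$ by $\delta+h$.

Let $A$ be the event that $\Pi_1$ eliminates $\Pi_k$. Let $\tau$ be the time at which $Z_{1k}>g(t_{1k})$ with both populations surviving until then, so that $A\subset\{\tau<\infty\}$. We drop the subscripts $1k$ and define

$$N=n_1+n_k,\qquad Q=n_k/N,\qquad M=\bar X_1-QD .$$

All these quantities are evaluated at time $\tau$ unless another time is stated. Let $\phi_N$ be the $N(0,1/N)$ density.

The next lemma adapts the change of measure of Lai and Siegmund [10] by mixing over location as well as drift.

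LEMMA 2.1. *For every sampling rule, every $x$ and every $h\ge0$,*

$$P_{-h,x}(A)=\iint E_{\theta,y}\big[\Lambda^{-1}e^{-hY-h^2t/2}\,\phi_N(M-hQ-x);\,A\big]\,dy\,dF(\theta). \tag{2.2}$$

*Proof.* Under $P_{\theta,y}$,

$$n_1(\bar X_1-\mu_1)^2+n_k(\bar X_k-\mu_k)^2=t(D-\theta)^2+N(M+\theta Q-y)^2 .$$

On $A$ the likelihood of the data up to time $\tau$ is therefore

$$p_{\theta,y}=p\,e^{\theta Y-\theta^2t/2}\,\phi_N(M+\theta Q-y), \tag{2.3}$$

where $p$ does not depend on $(\theta,y)$. Hence $\iint p_{\theta,y}\,dy\,dF=p\Lambda$. Multiply this by $p_{-h,x}/(p\Lambda)$ and integrate over $A$. ∎

COROLLARY 2.2. *For every sampling rule and every interval $V$,*

$$\int_VP_{0,x}(A)\,dx\le\varepsilon\Big(|V|+\int\theta\,dF\Big).$$

*Proof.* By (2.3), on $A$ we have $p_{0,x}=\Lambda^{-1}\int p_{\theta,x+\theta Q}\,dF\le\varepsilon\int p_{\theta,x+\theta Q}\,dF$. As $x$ ranges over $V$, the point $x+\theta Q$ stays in $V+[0,\theta]$. Integrate over $x$ and then over $A$. ∎

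So when $F$ has a finite mean, the Brownian bound is nearly correct on average over a long range of locations. A sampling rule can, however, move error probability from one location to another through the map $y\mapsto y-\theta Q$. Error probability accumulates where this map contracts.

### 2.3 *The Excess over the Boundary*

For upper bounds we use $\Lambda^{-1}<\varepsilon$ in (2.2). For lower bounds we lose at most the factor

$$\kappa(\theta)=e^{-\theta(1+\theta)} .$$

LEMMA 2.3. *Let $\theta>\delta$ be in the support of $F$. There is $\eta>0$, depending only on $\theta$, $\delta$ and $F$, with the following property. Let $W\subset A$ be an event on which $t>1/\eta$, and on which $|\bar\xi_1|,|\bar\xi_k|<\eta$ at times $\tau-1$ and $\tau$. Let $G_\nu\in[0,\bar G]$ be determined by the first $\nu-1$ observations. Then*

$$E_{\theta,y}[G_\tau(\varepsilon\Lambda)^{-1};W]\ge\kappa(\theta)E_{\theta,y}[G_\tau;W]-\bar G\,P_{\theta,y}(W^c).$$

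*Proof.* Take $\eta\le1/20$. Let $R_\nu$ be the value of $Z-g(t)=Y-\max(\beta(t),\delta t)$ at time $\nu$. Call $\nu$ *regular* if $\Pi_1$ and $\Pi_k$ survive time $\nu-1$ with $|\bar\xi_1|,|\bar\xi_k|<\eta$. Then $R_{\nu-1}\le0$, and $\tau=\nu$ if and only if $R_\nu>0$. This requires an observation on $\Pi_1$ or $\Pi_k$.

An observation $X$ on $\Pi_1$ changes $t$ to some $t'\in(t,t+1)$ and increases $Y$ by

$$(t'-t)D+\frac{t'}{n_1+1}(X-\bar X_1).$$

A similar formula holds for $\Pi_k$. Since $\max(\beta(t),\delta t)$ increases, $R_\nu$ is conditionally normal at a regular time, with mean at most $\theta+3\eta$ and variance at most 1. The mean of such a variable, given that it is positive, is at most $\theta+3\eta+\sqrt{2/\pi}<\theta+0.95$.

Put $\theta'=\theta(1+\theta)/(\theta+0.95)>\theta$. Applying Jensen's inequality and summing over $\nu$ gives

$$E[G_\tau e^{-\theta'R_\tau};\tau\text{ regular}]\ge\kappa(\theta)E[G_\tau;\tau\text{ regular}].$$

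Since $\tau$ is regular on $W$, it remains to show that $\varepsilon\Lambda\le e^{\theta'R_\tau}$ on $W$.

On $W$, $R_\tau$ is at most the last increment of $Y$, which is at most $4\eta t+\theta+2\eta$. For small $\eta$ this is less than $Z$. Hence $g(t)>0$ and $\Lambda(Y-R_\tau,t)=1/\varepsilon$. By convexity,

$$\log(\varepsilon\Lambda)\le R_\tau\,\partial_Y\log\Lambda(Y,t).$$

The derivative is the mean of the distribution proportional to $e^{-t(u-D)^2/2}dF(u)$. It tends to $\theta$ as $t\to\infty$ and $D\to\theta$, because $\theta$ is in the support of $F$. So it is less than $\theta'$ when $\eta$ is small. ∎

## III. A LOWER BOUND FOR ALL EFFICIENT SAMPLING RULES

### 3.1 *The Inflation Factor*

Given positive $v=(v_2,\dots,v_k)$, consider minimizing $\sum_{i=1}^k d_i$ over positive $d_i$ subject to

$$\frac1{d_1}+\frac1{d_j}\le\frac{v_j^2}2\qquad(2\le j\le k). \tag{3.1}$$

At a minimum all the constraints are equalities. The sum is then a strictly convex function of $d_1$, with derivative $1-\sum_{j\ge2}(d_j/d_1)^2$, so the minimizer is unique. Writing $\rho_j=d_j/d_1$ and $q_j=\rho_j/(1+\rho_j)$, it is determined by the familiar conditions (see Glynn and Juneja [6])

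$$\sum_{j=2}^k\rho_j^2=1,\qquad q_jv_j^2=2/d_1\quad(2\le j\le k). \tag{3.2}$$

The functions $\rho_j(v)$ and $q_j(v)$ are smooth. Since $k\ge3$, we have $0<\rho_j<1$ and $0<q_j<1/2$.

When $\Pi_1$ is the unique best population and $v_j=v_{1j}$, the minimum is the constant $f_\delta(\mu)$ of JJT. We call a collection of procedures indexed by $\varepsilon$ *efficient at* $\mu$ if $E_\mu(H)/L\to f_\delta(\mu)$.

Define $J^*=1/(1-s^*)$, where

$$s^*=\max_{z>0}\ \frac2{1+2z^2}\sqrt{\frac z{(1+z)(1+2z)}}\,. \tag{3.3}$$

LEMMA 3.1. *Let $\psi$ be smooth with $0\le\psi'\le1$. Put $v_k=\theta>0$ and $v_j=\psi(y-\mu_j+\delta)$ for $1<j<k$. Wherever these are positive, define*

$$T(y)=y-\theta q_k(v).$$

*Then $1/J^*\le T'\le1$, and $T'<1$ if $\psi'>0$. Also $2.85<J^*<2.92$.*

*Proof.* Let $\alpha_j=\rho_j^2(1+\rho_j)$. Differentiating (3.2) gives

$$\sum_{j=2}^k\alpha_j\,d\log q_j=0,\qquad d\log q_j=d\log q_k-2\,dv_j/v_j .$$

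Since $\theta q_k/v_j=\sqrt{q_jq_k}$, it follows that

$$1-T'(y)=\frac{2\sum_{1<j<k}\alpha_j\sqrt{q_jq_k}\ \psi'(y-\mu_j+\delta)}{\sum_{1<j\le k}\alpha_j}. \tag{3.4}$$

Put $\bar\rho=(1-\rho_k^2)^{1/2}$, with corresponding $\bar q$ and $\bar\alpha$. For $1<j<k$ we have $\rho_j\le\bar\rho$. Thus $q_j\le\bar q$ and $\sum_{1<j<k}\alpha_j\le\bar\alpha$, so

$$1-T'\le2\sqrt{q_k\bar q}\ \frac{\bar\alpha}{\bar\alpha+\alpha_k}. \tag{3.5}$$

Equality holds if $k=3$ and $\psi'=1$.

Write $(\rho_k,\bar\rho)=(2z+2z^2,\ 1+2z)/(1+2z+2z^2)$ with $z>0$. Then

$$q_k=\frac{2z(1+z)}{(1+2z)^2},\qquad\bar q=\frac{1+2z}{2(1+z)^2},\qquad\frac{\alpha_k}{\bar\alpha}=2z^2,$$

and the right side of (3.5) is the function in (3.3).

The square of that function is $4z/\pi(z)$, where $\pi(z)=(1+z)(1+2z)(1+2z^2)^2$ is convex on $z>0$. We have $\pi(1/4)=1215/512$ and $\pi'(1/4)=297/32$, so the tangent at $1/4$ gives $\pi(z)>297z/32$. Hence $512/1215\le s^{*2}<128/297$, which gives the bounds on $J^*$. ∎

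Call $\mu$ a *boundary configuration* if $\mu_k=\mu_1+\delta$ and $\mu_j\le\mu_1$ for $1<j<k$. Take $\psi(u)=u$ and $\theta>\delta$. By the lemma there is a unique $y_\theta>\mu_1$ with $T(y_\theta)=\mu_1$. We call the means under $P_{\theta,y_\theta}$ the *conjugate configuration* $\mu^\theta$, and define the *inflation factor*

$$J(\theta,\mu)=1/T'(y_\theta)\in(1,J^*]. \tag{3.6}$$

Both $\mu^\theta$ and $J$ are continuous in $(\theta,\mu)$. The factor $J$ is unchanged if $\delta$, $\theta$ and $\mu$ are multiplied by the same positive constant. At $y_\theta$ we have $v_j-(\mu_k-\mu_j)=\theta q_k=v_j\sqrt{q_jq_k}<v_j/2$, so

$$v_j<2(\mu_k-\mu_j)\qquad(1<j<k). \tag{3.7}$$

As an example, take $k=3$ and the $\delta$-slippage configuration $\mu_1=\dots=\mu_{k-1}=\mu_k-\delta$. The value $z=1/4$ gives $q_3=5/18$ and $q_2=12/25$. These proportions occur at

$$\theta_0=\frac{\delta}{\sqrt{q_3/q_2}-q_3}=2.070\ldots\delta,\qquad\text{where }v_2=1.575\ldots\delta\ \text{ and }\ J(\theta_0,\mu)>2.85. \tag{3.8}$$

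### 3.2 *The Lower Bound*

We first show that efficiency determines the sampling proportions. The rearrangement in the proof is a strict form of the combinatorial step in Theorem 3.2 of JJT.

LEMMA 3.2. *Suppose $\Pi_1$ is the unique best population and the procedures are efficient at $\mu$. Then $P_\mu(A)\to1$. At time $\tau$, $n_1/L\to d_1$ and $n_k/L\to d_k$ in probability, where $d$ is the minimizer for $v_j=v_{1j}$.*

*Proof.* Take a sequence $\varepsilon\to0$ and an outcome for which every $\bar\xi_i(n)\to0$. Let $H_i$ be the total number of observations on $\Pi_i$. Consider a subsequence along which each $H_i/L$ has a finite limit $e_i$ and the pattern of who eliminates whom is constant. This pattern is a tree rooted at the selected population.

Suppose $\Pi_i$ eliminates $\Pi_j$. The sample means are bounded, so (2.1) gives $t_{ij}\to\infty$ and hence $D_{ij}\to v_{ij}$. Therefore

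$$\mu_i\ge\mu_j,\qquad 1/e_i+1/e_j\le v_{ij}^2/2 .$$

In particular the root is $\Pi_1$.

Let $1=i_0,i_1,\dots,i_l$ be the path in the tree from the root to a population with the largest $e_i$. Put $e'_1=e_{i_l}$, put $e'_{i_s}=e_{i_{s-1}}$ for $1\le s\le l$, and put $e'_j=e_j$ otherwise. If $\Pi_i$ eliminates $\Pi_j$, then $e_j'$ equals one of $e_i,e_j$, and $e'_1$ is at least the other. So

$$1/e_1'+1/e_j'\le v_{ij}^2/2\le v_{1j}^2/2,$$

and the last inequality is strict unless $i=1$. Thus $\sum e_i=\sum e_i'\ge f_\delta(\mu)$. Equality requires that $\Pi_1$ eliminate all the others, and then that $e=d$.

It follows that $\liminf H/L\ge f_\delta(\mu)$ almost surely. Together with efficiency, this gives $H/L\to f_\delta(\mu)$ in mean.

Along any subsequence on which this convergence is almost sure, $A$ eventually occurs and $H_i/L\to d_i$. At time $\tau$ we have $n_k=H_k$ and $n_1\le H_1$, while (2.1) gives $\liminf n_1/L\ge d_1$. Every sequence has such a subsequence, and the result follows. ∎

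The next theorem assumes no smoothness or invariance of the sampling rule. Averaging over the parameter to avoid such assumptions is in the spirit of the very weak expansions of Woodroofe [16], where derivatives of the limiting design give small corrections to the normal approximation.

THEOREM 3.3. *Suppose the procedures are efficient throughout a Borel set $\mathcal M$ of configurations with a unique best population. Fix $\mu_2,\dots,\mu_{k-1}$, and let $V$ be a bounded open interval lying above all of them. Let $\mu(x)$ be the boundary configuration with $\mu_1=x$. Then*

$$\liminf_{\varepsilon\to0}\ \frac1\varepsilon\int_VP_{\mu(x)}(A)\,dx\ \ge\ \int_V\!\int\kappa(\theta)\,J(\theta,\mu(x))\,1\{\mu(x)^\theta\in\mathcal M\}\,dF(\theta)\,dx .$$

*Proof.* By Lemma 2.1 the quantity on the left, before the limit is taken, equals

$$\iint E_{\theta,y}\Big[(\varepsilon\Lambda)^{-1}\int_V\phi_N(M-x)\,dx;\,A\Big]\,dy\,dF(\theta).$$

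Take $\theta>\delta$ in the support of $F$ and $y>\max_{1<j<k}\mu_j$. Suppose that $T(y)\in V$ and that the means under $P_{\theta,y}$ lie in $\mathcal M$.

By Lemma 3.2, $P_{\theta,y}(A)\to1$, and in probability $t\to\infty$ and $M\to T(y)$. The inner integral therefore tends to 1 in probability. By Lemma 2.3 with $G_\nu=1$, the expectation has lower limit at least $\kappa(\theta)$. Now apply Fatou's lemma and substitute $x=T(y)$, $dy=J\,dx$. ∎

Suppose the procedures are efficient whenever the best population is unique. Then in any neighborhood of a boundary configuration $\mu$, the largest value of $P(A)/\varepsilon$ over boundary configurations has lower limit at least $\int\kappa(\theta)J(\theta,\mu)\,dF$. This exceeds 1 once $\delta$, $F$ and $\mu$ are scaled down sufficiently.

For three populations, a single comparison can use up the error allowed for both. For $\delta<b\le B$ define

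$$\mathcal M(b,B)=\{\mu:\ b\le\mu_{[k]}-\mu_{[j]}+\delta\le B\text{ for all }j<k\}.$$

COROLLARY 3.4. *Let $k=3$, $\delta\le0.1$ and $\varepsilon=(1-P^*)/2$. There is a neighborhood of $\theta_0$ with the following property. If $F$ gives it probability at least $0.95$, then every collection of procedures that is efficient on $\mathcal M(1.5\delta,3\delta)$ violates PCS1 for all $P^*$ sufficiently close to 1.*

*Proof.* Take $\mu_2=0$. By (3.8) and continuity, for $(\theta,x)$ near $(\theta_0,0)$ we have $\kappa>0.77$, $J>2.85$ and $\mu(x)^\theta\in\mathcal M(1.5\delta,3\delta)$. Apply the theorem with a short interval $V=(0,x_0)$. The lower limit of $\sup_{x\in V}P_{\mu(x)}(A)/\varepsilon$ is at least $0.95\times0.77\times2.85>2$. ∎

Theorem 4.3(i) shows that such collections exist.

## IV. ERROR PROBABILITIES FOR TWO SAMPLING RULES

### 4.1 *A Local Limit Lemma*

From now on we assume:

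(F) The support of $F$ is $[b,B]$, where $\delta<b<2\delta$ and $B<\infty$. Either $b=B$, or $F$ has a continuous positive density on $[b,B]$.

Call a rule *balanced* if the ratio of the sample sizes of any two surviving populations is bounded by a constant independent of $\varepsilon$. Then $q_0\le Q\le1-q_0$ for some $q_0>0$.

Since $b<2\delta$, the function $\Lambda(\delta t,t)$ grows exponentially, and $g(t)=0$ for $t\ge CL$. A balanced rule therefore has $H=O(L)$. Here and below $c$ and $C$ are positive constants. These constants, and all order terms, are uniform in the means under consideration.

LEMMA 4.1. *Assume (F). For a balanced rule, $P_{-h,0}(A)=o(\varepsilon)$ uniformly in $h\ge L^{-3/4}$ and in $\mu_2,\dots,\mu_{k-1}$.*

*Proof.* Let $\Xi=\sup_{i,n}|\bar\xi_i(n)|$, which has a finite second moment. Under $P_{\theta,y}$,

$$M-hQ=y-(\theta+h)Q+(1-Q)\bar\xi_1+Q\bar\xi_k . \tag{4.1}$$

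We have $1\le N\le CL$, and $\phi_N(u)\le\phi_1(u)$ for $|u|\ge1$. Holding the $\xi_{in}$ fixed while $y$ varies, we obtain

$$\int1_A\,\phi_N(M-hQ)\,dy\le C\sqrt L\,(1+h+\Xi). \tag{4.2}$$

On $A$ we have $Y>L/B$. So (2.2) gives $P_{-h,0}(A)\le C\varepsilon\sqrt L(1+h)e^{-hL/B}$. ∎

Put $\ell=\log L$, and let $\Omega$ be the event that

$$\Big|\sum_{n'<u\le n}\xi_{iu}\Big|\le\ell\sqrt{n-n'}\qquad\text{for all }i\text{ and all }0\le n'<n\le L^2 .$$

Then $P(\Omega^c)$ is smaller than every power of $1/L$. On $\Omega$ we have $|D_{ij}-v_{ij}|\le2\ell/\sqrt{t_{ij}}$. For large $L$ and a balanced rule, three facts hold on $\Omega$.

(Ω1) If $\Pi_i$ eliminates $\Pi_j$, then $v_{ij}>0$ and $t_{ij}\ge L/v_{ij}^2$. This follows from (2.1).

(Ω2) Let $K(v)=\max_{b\le\theta\le B}(\theta v-\theta^2/2)$. Then $\log\Lambda_{ij}\le t_{ij}K(v_{ij})+O(\ell\sqrt L)$, with equality when $v_{ij}$ is bounded. Indeed $\log\Lambda$ is $B$-Lipschitz in $Y$. For the lower bound, restrict the integral to within $1/L$ of the maximizing $\theta$.

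(Ω3) If $n,n'\in[cL,CL]$ and $n-n'=O(\ell^2\sqrt L)$, then $\bar\xi_i(n)-\bar\xi_i(n')=O(\ell^2L^{-3/4})=o(L^{-1/2})$.

Let $S=[\delta q_0/2,\ B+1]$.

LEMMA 4.2. *Assume (F) and a balanced rule. Suppose that for each $\theta\in[b,B]$ there are a Lipschitz function $q:S\to[q_0,1]$, a point $y^*\in S$ and a number $J_\theta\in[1,C]$ such that $T(y)=y-\theta q(y)$ satisfies*

$$|T(y)|\ge c|y-y^*|,\qquad T(y)=(y-y^*)/J_\theta+O((y-y^*)^2).$$

*Put $U=\{y:|y-y^*|\le\ell^2L^{-1/2}\}$. Suppose also that on $\Omega$, with the means of $P_{\theta,y}$:*

*(a) for $y\in S$, the event $A$ occurs and $Q=q(y)+O(\ell L^{-1/2})$;*

*(b) for $y\in U$, $Q=q(y)+\zeta+o(L^{-1/2})$, where the random variable $\zeta$ does not depend on $y$.*

*Then, uniformly in $0\le h\le L^{-3/4}$ and in any set of $\mu_2,\dots,\mu_{k-1}$ on which the hypotheses are uniform,*

$$P_{-h,0}(A)/\varepsilon\le\int J_\theta\,dF+o(1).$$

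*For fixed $\mu_2,\dots,\mu_{k-1}$, we also have $\liminf P_{0,0}(A)/\varepsilon\ge\int\kappa(\theta)J_\theta\,dF$.*

*Proof.* We show that, uniformly on $\Omega$,

$$\int_U\phi_N(M-hQ)\,dy=J_\theta+o(1),\qquad\int_{U^c}1_A\,\phi_N(M-hQ)\,dy=o(1). \tag{4.3}$$

On $\Omega\cap A$, (Ω1) gives $t\ge L/B^2$. So $cL\le N\le CL$, and by (4.1),

$$M-hQ=y-\theta Q+O(\ell L^{-1/2}).$$

For $y\notin S$, this has absolute value at least $c$ plus the distance from $y$ to $S$. For $y\in S\setminus U$, it has absolute value at least $c\ell^2L^{-1/2}$, by (a). This proves the second part of (4.3).

Since $y^*=\theta q(y^*)\in[\delta q_0,B]$, we have $U\subset S$ for large $L$. Let $y\in U$. At time $\tau-1$ we have $Z>0$, and hence $\Lambda\le1/\varepsilon$. Applying (Ω2) at times $\tau-1$ and $\tau$ gives

$$t=2L/\theta^2+O(\ell\sqrt L).$$

By (a), the counts $n_1=t/Q$ and $n_k=t/(1-Q)$ therefore vary by $O(\ell^2\sqrt L)$ as $y$ ranges over $U$. So $N=N^*(1+o(1))$, where $N^*$ does not depend on $y$. Also (4.1), (Ω3) and (b) give

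$$M-hQ=(y-y^*)/J_\theta+\zeta'+o(L^{-1/2}),$$

where $\zeta'=O(\ell L^{-1/2})$ does not depend on $y$.

Substitute $u=\sqrt{N^*}\{(y-y^*)/J_\theta+\zeta'\}$. The range of $u$ contains $[-c\ell^2,c\ell^2]$, and the first part of (4.3) follows by dominated convergence.

The upper bound now follows from (2.2), because $\Lambda^{-1}e^{-hY-h^2t/2}\le\varepsilon$ on $A$. The contribution of $\Omega^c$ is $o(\varepsilon)$, by (4.2) and the Cauchy–Schwarz inequality.

For the lower bound, let $G_\nu\le C\sqrt L$ be the value of $\phi_N(M)$ at time $\nu-1$. On $\Omega$ and for $y\in U$, we have $M=O(\ell^2L^{-1/2})$, and the last observation changes $M$ by $O(\ell/L)$. Hence $\phi_N(M)=G_\tau(1+o(1))$. Apply Lemma 2.3 with $W=\Omega$, integrate over $U$ using (4.3), and apply Fatou's lemma in $\theta$. ∎

### 4.2 *Tracking the Optimal Proportions*

The following rule is a version of the direct tracking rule of Garivier and Kaufmann [5]. Fix a smooth $\psi$ with $0\le\psi'\le1$, such that $\psi(u)=u$ for $u\le B$ and $\psi$ is constant for $u\ge2B$.

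*Sampling Rule.* Sampling proceeds in rounds, and round 1 consists of the initial observations. At the start of round $m\ge2$, let $\Pi_i$ have the largest sample mean, eliminated populations keeping their last values. Put $w_i=1$. For $j\ne i$, let $w_j$ be the ratios $\rho_j$ of (3.2), computed from the values $\psi(D_{ij})$ with $\Pi_i$ in the role of $\Pi_1$. During the round take one observation, in any fixed order, on each surviving $\Pi_j$ for which $n_j<mw_j$.

By compactness the ratios lie in $[\rho_0,1-\rho_0]$ for some $\rho_0>0$. By induction, every survivor has $\rho_0m\le n_j\le m$ after round $m$. So the rule is balanced, and there are $O(L)$ rounds.

THEOREM 4.3. *Assume (F) and use the tracking rule. As $\varepsilon\to0$:*

*(i) $E_\mu(H)/L\to f_\delta(\mu)$ uniformly on $\mathcal M(b,B)$.*

*(ii) Uniformly over all $\mu$ with $\mu_{[k]}-\mu_{[k-1]}\ge\delta$,*

$$P_\mu(\text{Incorrect selection})\le(k-1)(J^*+o(1))\,\varepsilon .$$

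*(iii) Let $\mu$ be a fixed boundary configuration with $\mu_{[k]}-\mu_{[1]}\le B/2$, in which $k_0$ means equal $\mu_k-\delta$. Then every limit point of $P_\mu(\text{Incorrect selection})/(k_0\varepsilon)$ lies between*

$$\int\kappa(\theta)J(\theta,\mu)\,dF(\theta)\qquad\text{and}\qquad\int J(\theta,\mu)\,dF(\theta).$$

*Proof.* In Steps 1–3 we work on $\Omega$, with any means such that $\mu_1-\mu_j\ge c$ for all $j\ne1$. Let $\rho_j$ and $q_j$ be computed from the values $\psi(v_{1j})$.

*Step 1: the weights.* By (Ω1), an elimination of $\Pi_1$ by $\Pi_i$ would require $t_{i1}\ge L/\delta^2$. But then $\bar X_1>\bar X_i$, so $\Pi_1$ is never eliminated.

In round $m\ge2$ every $\Pi_j$ has $n_j\ge cm/v_{1j}^2$. For survivors this follows from $n_j\ge\rho_0(m-1)$, and for the others from (Ω1). Hence $\bar\xi_j=O(v_{1j}\ell/\sqrt m)$.

For $m\ge L^{1/4}$, it follows that $\Pi_1$ has the largest sample mean and that

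$$\psi(D_{1j})=\psi(v_{1j})+O(\ell/\sqrt m),$$

with no error term if $v_{1j}\ge3B$. Thus in every round

$$n_1=m+O(L^{1/4}),\qquad mw_j=m\rho_j+O(\ell\sqrt L)\quad(j\ne1).$$

*Step 2: the sample sizes.* Suppose that $0\le\rho\le1$, and that $|mw_j-m\rho|\le\Gamma$ throughout a stretch of rounds that $\Pi_j$ survives. Consider the inequalities

$$n_j\ge m\rho-\Gamma,\qquad n_j\le m\rho+\Gamma+1 . \tag{4.4}$$

The first holds after any round in which $\Pi_j$ is passed over. The second holds after any round in which it is sampled. By induction each of them, once true, remains true for the rest of the stretch. Starting from round 1, we obtain $n_j=m\rho_j+O(\ell\sqrt L)$ for survivors.

*Step 3: the eliminations.* Suppose $v_{1j}\le5B$ and $\Pi_j$ survives. Then $t_{1j}=mq_j+O(\ell\sqrt L)$. For $i\ne1$ we have $n_i\le m$, so $t_{ij}\le mq_j+O(\ell\sqrt L)$. Also

$$K(v_{ij})\le K(v_{1j})-bc,\qquad K(v_{1j})\ge K(\delta)>0 .$$

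By (Ω2), $\Pi_j$ is eliminated by $\Pi_1$ in round $m_j+O(\ell\sqrt L)$, where

$$m_j=\frac{L}{q_jK(v_{1j})}.$$

On $\mathcal M(b,B)$ we have $K(v_{1j})=v_{1j}^2/2$, so every $m_j$ equals $Ld_1$ by (3.2). Thus $H=Lf_\delta(\mu)+O(\ell\sqrt L)$ on $\Omega$. Since $H=O(L)$ always, (i) follows.

*Step 4: the hypotheses of Lemma 4.2.* Under the conditions of (ii), relabel and translate the means so that a given inferior population is $\Pi_1$, with mean 0, and the best is $\Pi_k$. The probability that the former eliminates the latter is $P_{-h,0}(A)$, where $h\ge0$ and $\mu_j\le h$ for $1<j<k$. By Lemma 4.1 we may suppose $h\le L^{-3/4}$.

Steps 1–3 then apply to $P_{\theta,y}$ for all $\theta\in[b,B]$ and $y\in S$. They give (a) with $q(y)=q_k$. Lemma 3.1 and the smoothness of $q_k$ on $[\delta,2B]^{k-1}$ give the conditions on $T$, with $J_\theta\le J^*$.

To check (b), let $y$ range over $U$, and let $m$ range over the last $\ell^2\sqrt L$ rounds before time $\tau$. A population with $v_{1j}>4B$ at $y^*$ contributes a constant value of $\psi$. Every other $\Pi_j$, $j\ne1$, has

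$$n_j=\rho_j\min(m_j,m_k)+O(\ell^2\sqrt L),$$

and $n_1=m_k+O(\ell^2\sqrt L)$. Here $\rho_j$ and $m_j/L$ are Lipschitz in $y$, so they may be evaluated at $y^*$.

By (Ω3), each relevant $\bar\xi_j$ is within $o(L^{-1/2})$ of a variable of order $\ell L^{-1/2}$ that depends on neither $y$ nor $m$. Taylor expansion gives

$$w_k=\rho_k+\zeta_0+o(L^{-1/2}),$$

where $\rho_k$ is evaluated at $y$ and $\zeta_0$ is another such variable.

By Step 2, $\Pi_k$ is both sampled and passed over during these rounds, since $\rho_0\le\rho_k\le1-\rho_0$. So (4.4) applies with $\rho=\rho_k+\zeta_0$ and $\Gamma=o(\sqrt L)$. At time $\tau$ we obtain

$$n_k/n_1=\rho_k+\zeta_0+o(L^{-1/2}),$$

which implies (b).

*Step 5: conclusion.* An incorrect selection is the disjoint union of the $k-1$ events that a given population eliminates the best. Lemma 4.2 now gives (ii).

In (iii), populations with $h>0$ contribute $o(\varepsilon)$ by Lemma 4.1. For the other $k_0$ populations, (3.7) shows that the arguments of $\psi$ are below $B$ at $y_\theta$. Hence $y^*=y_\theta$ and $J_\theta=J(\theta,\mu)$. ∎

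COROLLARY 4.4. *Assume (F). With $\varepsilon=(1-P^*)/\{3(k-1)\}$, the tracking procedure satisfies PCS1 for all $P^*$ sufficiently close to 1, and it is efficient on $\mathcal M(b,B)$. This statement becomes false, for some $\delta$ and $F$ with $k=3$, if the divisor 3 is replaced by $2.85$.*

*Proof.* The first assertion follows from (i), (ii) and $J^*<3$. For the second, apply (iii) and (3.8) in the slippage configuration, with $\delta$ small and $F$ giving nearly all its mass to a small neighborhood of $\theta_0$. ∎

Since (i) and (ii) are uniform, we may let $b\downarrow\delta$ and $B\uparrow\infty$ sufficiently slowly as $\varepsilon\to0$. The resulting procedures satisfy PCS1 for $P^*$ near 1 and are efficient whenever the best population is unique.

### 4.3 *The $\sqrt{k_\nu-1}$ Rule*

*Sampling Rule.* Let $k_\nu$ be the number of survivors, and let the leader $\Pi_i$ be the survivor with the largest sample mean. The rule of JJT looks, in cyclic order, for another survivor with $n_j<n_i/\sqrt{k_\nu-1}$ and samples it. If there is none, it samples the leader.

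THEOREM 4.5. *Use this rule with Paulson's region, where $0<\lambda<\delta/2$, $\theta=2(\delta-\lambda)$ and $\varepsilon=(1-P^*)/(k-1)$. Let $r=\sqrt{k-1}$. Put $J=(r+1)/(r-1)$ if*

$$\frac{r-1}{2r}<\frac\lambda\delta<\frac{r-1}{r+1}, \tag{4.5}$$

*and put $J=1$ if $\lambda/\delta$ lies outside the closure of this interval. In either case, in the $\delta$-slippage configuration, every limit point of $P(\text{Incorrect selection})/(1-P^*)$ as $P^*\to1$ lies in $[\kappa(\theta)J,\ J]$.*

*Proof.* The leader is sampled only when its count is at most $r$ times that of every survivor. Sampling any other population does not increase the largest count. So $\max n_i\le r\min n_i+1$ among survivors, and the rule is balanced.

We verify the hypotheses of Lemma 4.2 with $\mu_2=\dots=\mu_{k-1}=0$. The argument does not use the cyclic order, so it applies to each of the $k-1$ inferior populations.

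Put $a=L/\theta$. The condition $\Lambda_{ij}>1/\varepsilon$ becomes

$$t_{ij}(\bar X_i-\bar X_j+\lambda)>a .$$

Under $P_{\theta,y}$, the quantity $\mu_1-\mu_j+\lambda$ equals $y+\lambda$ for $1<j<k$, and equals $\theta/2$ for $j=k$.

Work on $\Omega$ with $y\in S$. Once all counts exceed $L^{1/4}$, $\Pi_1$ is the leader and remains so. By (Ω1) there is no elimination until all counts are of order $L$. From then until the first elimination,

$$n_j=n_1/r+O(1),\qquad t_{1j}=n_1/(1+r)+O(1)\qquad(j\ne1).$$

Also $n_j\le n_1$ from then on. Since $\Pi_1$ has both the largest count and the largest sample mean, it makes every elimination. In particular $A$ occurs.

One observation changes each $t_{1j}(\bar X_1-\bar X_j+\lambda)$ by $O(\ell)$. Let $n^\dagger$ be the value of $n_1$ at the first elimination. Then

$$n^\dagger=\frac{(1+r)a}{\max_{j\ge2}(\bar X_1-\bar X_j+\lambda)}+O(\ell),\qquad t=\frac a{\bar X_1-\bar X_k+\lambda}+O(\ell), \tag{4.6}$$

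where the sample means are taken at the first elimination and at time $\tau$ respectively.

Between these two times, $\Pi_1$ is not sampled while three or more populations survive. If it were, every other survivor would have $t_{1j}\ge n^\dagger/(1+\sqrt{k-2})$. The survivors would include $\Pi_k$ and some $\Pi_j$ with $1<j<k$. By (4.6), one of these two would have

$$t_{1j}(\bar X_1-\bar X_j+\lambda)\ge\frac{1+r}{1+\sqrt{k-2}}\,a\,(1+o(1))>a,$$

and so would already have been eliminated.

When only $\Pi_1$ and $\Pi_k$ remain, $\Pi_k$ is sampled until it catches up, and then the two alternate. At time $\tau$ we therefore have $n_1=\max(n^\dagger,2t)+O(1)$, and

$$Q=t/n_1=\min(t/n^\dagger,\ 1/2)+O(1/L). \tag{4.7}$$

Together with (4.6), this gives (a) with

$$q(y)=\min\Big\{\frac{\max(1,\ 2(y+\lambda)/\theta)}{1+r},\ \frac12\Big\}.$$

The function $T(y)=y-\theta q(y)$ is piecewise linear, with slopes $1$, $(r-1)/(r+1)$ and $1$. The line containing the middle piece vanishes at $2\lambda/(r-1)$. This point is interior to that piece if and only if

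$$\frac\theta{1+r}<\frac{2\lambda}{r-1}<\frac\theta2,$$

which is (4.5). If $\lambda/\delta$ is outside the closed interval, the zero of $T$ is interior to an outer piece. So the conditions on $T$ hold with $J_\theta=J$.

It remains to check (b). On the first piece, $\Pi_k$ is the first population eliminated, and $Q=1/(1+r)+O(1/L)$ throughout $U$. On the third piece, $Q=1/2+O(1/L)$.

On the middle piece, the maximum in (4.6) is attained at some $j<k$. All the sample sizes involved in (4.6) vary by $O(\ell^2\sqrt L)$ as $y$ ranges over $U$. So (Ω3) and (4.7) give

$$Q=\frac{y+\lambda+\zeta_1}{(1+r)(\theta/2+\zeta_2)}+o(L^{-1/2}),$$

where $\zeta_1,\zeta_2=O(\ell L^{-1/2})$ do not depend on $y$. This implies (b). Adding the $k-1$ probabilities completes the proof. ∎

For every $k\ge3$, condition (4.5) holds for an interval of values $\lambda<\delta/2$. For those values and small $\delta$, the procedure violates PCS1 when $P^*$ is near 1. The factor is $3+2\sqrt2$ for $k=3$, and $2$ for $k=10$.

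The simulations of JJT used $\delta=0.2$, $\lambda/\delta=1/4$ and $k=10$. For that $k$, (4.5) reads $1/3<\lambda/\delta<1/2$, so $J=1$. With the same $\delta$ and $\lambda$ but $k=4$, condition (4.5) holds, $J=2+\sqrt3$ and $\kappa=e^{-0.39}$. Hence in the slippage configuration

$$P(\text{Incorrect selection})>2.5\,(1-P^*)$$

for all $P^*$ sufficiently close to 1.

The conclusions of Sections 3 and 4 are asymptotic. We have not determined how close to 1 the value of $P^*$ must be, and we make no claim at $P^*=0.9$. The results concern mixture regions, which include Paulson's region and regions of Schwarz's asymptotic shape, but not the exact square root boundary that JJT also simulated.
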